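# THE SAMPLE COMPLEXITY OF DOUBLE FPCA FOR GAUSSIAN REPEATED FUNCTIONAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double functional principal component analysis (FPCA) represents a random surface by $K$ time-varying eigenfunctions, with $P$ longitudinal components for each. We show that, for completely observed Gaussian surfaces, the number of subjects needed to learn such a representation is governed by $K+P$. For a two-dimensional Karhunen-Loève expansion with as many terms it is governed by $KP$. Without smoothness or eigenvalue gap assumptions, the two minimax excess reconstruction errors have orders $\{(K+P)/n\}^{1/2}$ and $(KP/n)^{1/2}$, truncated at one. The same comparison holds, for large $n$, under sparse and doubly sparse sampling of a fixed grid.

For complete data whose best double expansion has error at most $K^{-a}+P^{-a}$, the minimax reconstruction error with order $n^2$ terms is of order $n^{-a}$. This is the square of the worst-case rate of the empirical Karhunen-Loève expansion. The optimal estimators use a joint least squares fit, for which we do not give an efficient algorithm. The usual stepwise algorithm can fail when eigenvalues are close. With sample splitting, and under decay and spacing conditions, it improves polynomially on the Karhunen-Loève rate.

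**KEY WORDS:** Functional principal components, Gaussian comparison, longitudinal data, minimax rate, oracle inequality, reconstruction error, sparse design.

## 1. INTRODUCTION

Many longitudinal studies record a curve at every visit. Subject $i$ then contributes a surface $X_i(t|s)$, where $t$ is the argument of the curve and $s$ is longitudinal time. The surfaces are often recorded in great detail, while the number $n$ of subjects is small. A basic question is how rich a representation of their variation can be learned from $n$ subjects.

Chen and Müller (2012) proposed double FPCA, which for centered data takes the form

$$X_i(t|s)\approx\sum_{k=1}^K\sum_{p=1}^P\zeta_{ikp}\,\psi_{kp}(s)\,\phi_k(t|s).\tag{1}$$

The $\phi_k(\cdot|s)$ come from an FPCA at each time $s$, and the $\psi_{kp}$ from an FPCA of the resulting score processes. The competitor is the Karhunen-Loève (KL) expansion of the whole surface. Chen and Müller argued that (1) can be estimated at a faster rate, because it requires smoothing in fewer dimensions. Their rates concern fixed $k$ and $p$. With complete data and separated eigenvalues, both methods estimate a fixed component at essentially the root-$n$ rate, so such results do not distinguish them.

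Other approaches restrict the longitudinal structure, through linear time trends (Greven et al. 2010), eigenfunctions that do not vary with $s$ (Park and Staicu 2015; Chen et al. 2017), or separable expansions of the covariance (Masak et al. 2023). For ordinary FPCA there is now a detailed theory of eigenfunction estimation (Zhou et al. 2022; Yan and Yao 2026) and of reconstruction error (Blanchard et al. 2007; Reiss and Wahl 2020). The gap-free argument of Reiss and Wahl (2020, Proposition 2.2) applies to any family of $N$-dimensional spaces, as do the relative error bounds of Cohen et al. (2015). For (1), both require $n$ to be large relative to $N=KP$.

We show that for Gaussian data the correct requirement is $K+P$, even when $\phi_k(\cdot|s)$ is an arbitrary measurable function of $s$. For complete data, the variances of all $KP$ scores are estimated with total error of order $\{(K+P)/n\}^{1/2}$, uniformly over all representations (1). The resulting excess risk bound is minimax optimal. A relative version, which allows a constant multiple of $P$ components, yields minimax rates under polynomial decay that are strictly faster than those of the empirical KL expansion. Double FPCA thus has a statistical advantage that is unrelated to smoothing.

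The difficulty is that the first step can adapt to the data separately at every $s$. The second step is then applied to processes selected from an infinite-dimensional class, and neither parameter counting nor perturbation theory controls this selection. We use two arguments. One is a Gaussian comparison based on the Lipschitz continuity of the matrix absolute value. The other compares sample and population generalized variances, using inequalities from volume sampling (Deshpande et al. 2006; Guruswami and Sinop 2012). Related selection effects occur in random projections for clustering (Makarychev et al. 2019; Charikar and Waingarten 2022).

Section 2 defines the model class and Section 3 the estimators. Section 4 states the main results, Section 5 gives two examples, and Section 6 discusses limitations. Assumptions and proofs are in the Appendices.

## 2. MODELING WITH DOUBLE EXPANSIONS

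The domains $\mathcal S$ and $\mathcal T$ are compact intervals or finite grids. Let $\mathbb H=L^2(\mathcal T)$ and $\mathcal H=L^2(\mathcal S\times\mathcal T)$. Throughout, $X$ is a centered Gaussian element of $\mathcal H$, with covariance operator $\Sigma$ and total variance $v=\operatorname{tr}\Sigma$. The curve $X(s)=X(\cdot|s)$ has covariance $G(s)$, with eigenvalues $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ and eigenfunctions $e_k(s)$. For a covariance operator $M$, let $T_Q(M)$ be the sum of its eigenvalues after the $Q$ largest.

A *frame* is a measurable family $\phi=(\phi_1(s),\dots,\phi_K(s))$ that is orthonormal in $\mathbb H$ for each $s$. Let $\mathcal D_{K,P}$ be the class of spaces

$$V=\Big\{\sum_{k=1}^K f_k(s)\phi_k(t|s):\ f_k\in W_k\Big\},$$

where $\phi$ is a frame and each $W_k\subset L^2(\mathcal S)$ has dimension at most $P$. Orthonormal bases $\psi_{kp}$ of the $W_k$ give orthonormal surfaces $\varphi_{kp}=\psi_{kp}\phi_k$ that span $V$. Marginal and product FPCA correspond to constant frames.

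With $\Pi_V$ the orthogonal projection on $V$, define

$$R(V)=E\|X-\Pi_VX\|^2,\qquad R_{K,P}=\inf_{V\in\mathcal D_{K,P}}R(V).$$

For an estimated space, $R(V)$ is the reconstruction error for a new subject. The benchmark $R_{K,P}$ is at most the error of population double FPCA, however its eigenfunctions are labeled at crossings.

For a frame $\phi$, put $\xi_k(s)=\langle X(s),\phi_k(s)\rangle$ and let $M_k$ be the covariance operator of $\xi_k$. Then

$$R(V)=F(\phi)+\sum_{k=1}^KE\|\xi_k-\Pi_{W_k}\xi_k\|^2,\qquad F(\phi)=E\Big\|X-\sum_{k=1}^K\xi_k\phi_k\Big\|^2.\tag{2}$$

In particular, $\tau:=\int T_K(G(s))\,ds\le R_{K,P}$.

## 3. ESTIMATING PROCEDURES

**Complete design.** We observe independent copies $X_1,\dots,X_n$ of $X$ and set $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. The sample versions of $G(s),M_k,R,F$ are $\hat G(s),\hat M_k,R_n,F_n$. An unknown mean can be removed by orthogonal contrasts, at the cost of one subject.

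**Sparse design.** Both domains are finite grids. Each visit takes place with probability $\pi_S$, and each value at a visit is recorded with probability $\pi_T$. These events are independent of each other and of $X$. Write $\pi=\pi_S\pi_T>0$. The case $\pi_T=1$ describes sparse visits, and $\pi_S,\pi_T<1$ describes a doubly sparse design. Each entry of $\hat\Sigma$ is the average of the relevant product over the subjects for whom it is available, or zero if there are none.

We consider four estimators. Only the first two are used for sparse designs.

(i) The *empirical KL estimator* is spanned by the leading eigenfunctions of $\hat\Sigma$ with positive eigenvalues, up to a prescribed number.

(ii) The *joint estimator* $\hat V$ maximizes $\operatorname{tr}(\Pi_V\hat\Sigma)$ over $\mathcal D_{K,P}$. For complete data it minimizes $R_n$.

(iii) The *refitted estimator* $\tilde V\in\mathcal D_{K,Q}$ keeps the frame of $\hat V$. From $n$ further subjects it computes the score processes, and retains the $Q$ leading empirical eigenfunctions of each.

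(iv) The *stepwise estimator* of Chen and Müller uses the $K$ leading eigenfunctions of $\hat G(s)$ as its frame and retains $Q$ components of each score process. Its *split* version uses $n$ further subjects for the second step.

If the optimum in (ii) is not attained, take a near-optimizer from a countable dense family. The arbitrarily small tolerance adds to the bounds and is suppressed.

## 4. THEORETICAL PROPERTIES

For an operator $Z$ on $\mathcal H$, define the seminorm

$$\|Z\|_{K,P}=\sup\sum_{k,p}|\langle\varphi_{kp},Z\varphi_{kp}\rangle|,$$

where the supremum is over all the systems $\varphi_{kp}=\psi_{kp}\phi_k$ of Section 2.

**Theorem 1.** (*Uniform accuracy*) *For the complete design, every Gaussian $X$, and all $n,K,P$,*

$$E\|\hat\Sigma-\Sigma\|_{K,P}\le 28\,v\sqrt{\frac{K+P}{n}}.\tag{3}$$

*The same bound holds for $ER(\hat V)-R_{K,P}$. With 29 in place of 28, it holds for $E\sup_{V\in\mathcal D_{K,P}}|R_n(V)-R(V)|$.*

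Thus the variances reported by a double FPCA are accurate for new subjects once $n\gg K+P$. This remains true when the eigenfunctions have been relabeled, sign-aligned, or smoothed and re-orthonormalized using the same data.

To assess optimality, define

$$\mathcal E_n^{\rm D}=\inf_{\check V}\sup_{v\le1}\{ER(\check V)-R_{K,P}\},\qquad \mathcal E_n^{\rm KL}=\inf_{\check V}\sup_{v\le1}\{ER(\check V)-T_{KP}(\Sigma)\}.$$

The suprema are over centered Gaussian laws. The infima are over all estimated spaces of dimension at most $KP$.

**Theorem 2.** (*Minimax excess risk*) *Suppose $\mathcal S$ has at least $2P$ points and $\mathcal T$ at least $K$ points.*

*(a) For the complete design and all $n$, with universal constants,*

$$\mathcal E_n^{\rm D}\asymp\min\Big\{1,\sqrt{\frac{K+P}{n}}\Big\},\qquad \mathcal E_n^{\rm KL}\asymp\min\Big\{1,\sqrt{\frac{KP}{n}}\Big\}.\tag{4}$$

*(b) For the sparse design, (4) holds with $n\pi^2$ in place of $n$ on the right, again with universal constants. The lower bounds hold for all $n$. The upper bounds hold for $n\ge n_0$, where $n_0$ depends on the grid, $\pi_S$ and $\pi_T$.*

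The KL half of (a) is known (Cai et al. 2013; Reiss and Wahl 2020) and is included for comparison. The first half says that the entire double expansion is no harder to learn than one ordinary FPCA with $K+P$ components.

When $R_{K,P}$ is small, a relative bound is more informative than (3).

**Theorem 3.** (*Oracle inequality*) *For each $\epsilon\in(0,1)$ there are an integer $L$ and constants $c,C>0$, depending only on $\epsilon$, with the following property. For the complete design, every Gaussian $X$, and $n\ge C(K+P)$, the refitted estimator with $Q=LP$ satisfies*

$$ER(\tilde V)\le(1+\epsilon)R_{K,P}+C\Delta_n,\tag{5}$$

*where*

$$\Delta_n=K\int\max_{l\le K}\{e^{-cn}\lambda_1(s)\cdots\lambda_l(s)\}^{1/l}ds\ \le\ v\,e^{-cn/K}.$$

The two benchmarks in Theorem 2 differ. We next compare total errors. For $a,b>0$, put $\kappa=ab/(a+b)$ and consider two classes of centered Gaussian laws with $v\le1$:

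$$\mathcal P(a,b)=\{R_{K,P}\le K^{-a}+P^{-b}\text{ for all }K,P\},\qquad \mathcal Q(\kappa)=\{T_N(\Sigma)\le N^{-\kappa}\text{ for all }N\}.$$

Balancing $K$ and $P$ shows that $T_N(\Sigma)\le CN^{-\kappa}$ on $\mathcal P(a,b)$. Hence $\mathcal Q(\kappa)$ has the same approximation rate, without the two-step structure.

**Theorem 4.** (*Minimax rates*) *Let $\mathcal S,\mathcal T$ be intervals and let the design be complete. For all $n,N\ge1$, with constants depending only on $a,b$,*

$$\inf_{\dim\check V\le N}\ \sup_{\mathcal P(a,b)}ER(\check V)\asymp N^{-\kappa}+n^{-\min(a,b)},\tag{6}$$

$$\inf_{\dim\check V\le N}\ \sup_{\mathcal Q(\kappa)}ER(\check V)\asymp N^{-\kappa}+n^{-\kappa}.\tag{7}$$

*The maximal risk over $\mathcal P(a,b)$ of the empirical KL estimator with at most $N$ terms also has the order (7).*

Since $\kappa<\min(a,b)$, the rate in $n$ is always strictly faster in (6). For $a=b$ and $N\asymp n^2$, the two rates are $n^{-a}$ and $n^{-a/2}$.

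Under the spacing condition (B.1) and the decay condition (B.2) of Appendix A, the stepwise algorithm obtains part of this gain.

**Theorem 5.** (*Stepwise algorithm*) *Assume (B.1) and (B.2) with exponent $a$, and a complete design. Fix $\theta\in(1/2,3/5)$ with $(2a-1)\theta<a$. The split stepwise estimator with $K=\lfloor n^\theta\rfloor$ and $Q=\lfloor n/1024\rfloor$ has expected reconstruction error $O(n^{-a\theta})$.*

Such a $\theta$ exists for every $a>0$.

## 5. TWO EXAMPLES

Take $\mathcal S=\mathcal T=[0,1]$. In the first example,

$$X(s)=\sum_{k,p\ge1}\zeta_{kp}\psi_p(s)e_k(s).$$

Here the $\psi_p$ are the Walsh functions, $\{e_k(s)\}$ is any measurable family of orthonormal bases, and the $\zeta_{kp}$ are independent $N(0,(k+p)^{-a-2})$. The population double FPCA is itself a KL expansion, so any difference between the methods is due to estimation.

Since $\lambda_k(s)=\sum_p(k+p)^{-a-2}$, conditions (B.1) and (B.2) hold. A constant multiple of $X$ belongs to $\mathcal P(a,a)$, and $T_n(\Sigma)\asymp n^{-a/2}$. Thus the empirical KL error is at least of order $n^{-a/2}$. The split stepwise estimator attains $O(n^{-a\theta})$, and the refitted estimator attains $O(n^{-a})$.

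The second example shows why the stepwise algorithm needs a spacing condition.

**Proposition 1.** *Let $P$ be even and $n\ge K$. There is a Gaussian process with smooth paths and separable covariance, whose $K$ nonzero first-step eigenvalues are distinct and whose population $K\times P$ double FPCA is exact, with the following property. For every $Q$, the stepwise estimator, split or not, explains an expected fraction of at most*

$$\Big\{\frac QP\Big(\frac1K+\frac4P\Big)\Big\}^{1/2}$$

*of the variance of a new subject.*

The process may depend on $n$. When $Q=P$, both $K$ and $P$ are large, and $n\gg K+P$, the stepwise estimator therefore explains almost nothing. By Theorem 1, the joint estimator explains almost everything.

## 6. DISCUSSION

For Gaussian repeated functional data, a double expansion has $KP$ terms but the worst-case sample requirement of an ordinary expansion with $K+P$ terms. Letting the eigenfunctions vary arbitrarily with longitudinal time does not change this order. Proposition 1 shows that the full gain can require choosing the first step with the second in view.

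The joint fit is a nonconvex problem, and we do not know whether an efficient algorithm attains (4) or (6). The uniform bound (3) does apply to the output of any numerical search over $\mathcal D_{K,P}$. We do not claim that the exponent in Theorem 5 is sharp. Our sparse upper bounds are large-sample results on a fixed grid. Finite-sample versions, continuously distributed visit times and non-Gaussian laws are not treated.

## APPENDIX A: ASSUMPTIONS AND NOTATION

All results assume that $X$ is centered Gaussian. Only Theorem 5 uses the following conditions, in which $a,B>0$ are fixed.

(B.1) For almost all $s$ and all $k$, $\lambda_k(s)\le Bk^{-a-1}$ and $\lambda_k(s)-\lambda_{k+1}(s)\ge B^{-1}k^{-a-2}$.

(B.2) The covariances $M_k^0$ of $\xi_k^0(s)=\langle X(s),e_k(s)\rangle$ satisfy $\sum_{k\le K}T_K(M_k^0)\le BK^{-a}$ for all $K$.

The trace, Hilbert-Schmidt and operator norms are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. A *standard* vector or matrix has independent $N(0,1)$ entries. Generic constants $c,C$ may change between occurrences. Population quantities for an estimated frame are computed with that frame held fixed. We use five published facts.

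(F.1) If centered Gaussian processes satisfy $E(Y_\alpha-Y_\beta)^2\le E(Z_\alpha-Z_\beta)^2$ for all $\alpha,\beta$, then $E\sup(Y_\alpha+b_\alpha)\le E\sup(Z_\alpha+b_\alpha)$ for bounded constants $b_\alpha$. This is the Sudakov-Fernique inequality in the form of Vitale (2000).

(F.2) For matrices of equal size, $\|(AA^*)^{1/2}-(BB^*)^{1/2}\|_2\le\sqrt2\|A-B\|_2$ (Araki and Yamagami 1981).

(F.3) For $Q\le n$, a standard $n\times Q$ matrix has least singular value at least $\sqrt n-\sqrt Q-x$, with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek 2001).

(F.4) For $n$ centered Gaussian vectors in $\mathbb R^j$, $j\le n$, the determinant of the sample covariance is distributed as the population determinant times $\prod_{i=0}^{j-1}(\chi^2_{n-i}/n)$, with independent factors (Muirhead 1982, Section 3.2).

(F.5) If a Gaussian covariance $H$ has $\|H\|_\infty\le1$ and $\operatorname{tr}H\le d$, where $1\le d\le n$, then $\|\hat H-H\|_\infty\le C\sqrt{d/n}$ with probability at least $1-e^{-d}$ (Koltchinskii and Lounici 2017).

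## APPENDIX B: PROOFS

### B.1 Proof of Theorem 1

The first lemma is a variant of the Chevet-Gordon inequality (Gordon 1985).

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent centered Gaussian elements with covariance $H$, and put*

$$\Omega=\sup_{\|u\|\le1}\Big\{\Big(\sum_i\langle Z_i,u\rangle^2\Big)^{1/2}-\sqrt m\,\|H^{1/2}u\|\Big\}\ge0.$$

*Then $E\Omega^2\le5\operatorname{tr}H$.*

*Proof.* By truncation, assume that $H$ has finite rank. Then $\Omega=\sup\{\langle y,\Gamma z\rangle-\sqrt m\|y\|\}$, where $\Gamma$ is standard, $y=H^{1/2}u$, and $z$ is a unit vector in $\mathbb R^m$. Compare $\langle y,\Gamma z\rangle$ with $\langle g,y\rangle+\|y\|\langle h,z\rangle$, for independent standard vectors $g,h$. The increment variance of the second process exceeds that of the first by

$$(\|y\|-\|y'\|)^2+2(\|y\|\|y'\|-\langle y,y'\rangle)(1-\langle z,z'\rangle)\ge0.$$

By (F.1),

$$E\Omega\le E\|H^{1/2}g\|+\|H\|_\infty^{1/2}E(\|h\|-\sqrt m)_+\le2(\operatorname{tr}H)^{1/2}.$$

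Also $\Omega$ is $\|H\|_\infty^{1/2}$-Lipschitz in $\Gamma$, so the Gaussian Poincaré inequality gives $\operatorname{var}\Omega\le\|H\|_\infty$. ∎

**Lemma 2.** *For a linear map $A:\mathbb R^r\to\mathcal H$ and a standard $r\times r$ matrix $\Gamma$,*

$$E\|A\Gamma A^*\|_{K,P}\le7\|A\|_2^2\sqrt{K+P}.$$

*Proof.* Write $(Ax)(s)=A(s)x$. Consider a measurable $u(s)\in\mathbb H$ of unit norm, and orthogonal functions $\psi_1,\dots,\psi_P$, each of norm zero or one. Let $Y$ be the $r\times P$ matrix with columns $A^*(\psi_pu)$. Then

$$\sum_p\langle\psi_pu,A\Gamma A^*(\psi_pu)\rangle=\langle\Gamma,YY^*\rangle.$$

Put $m(u)^2=\int\|A(s)^*u(s)\|^2ds$, and let $\Gamma'$ be a standard $r\times P$ matrix. Bessel's inequality, Lemma 1 at each $s$, and Minkowski's inequality give

$$\|Y\|_2\le m(u),\qquad \|\Gamma'^*Y\|_2\le\Big(\int\|\Gamma'^*A(s)^*u(s)\|^2ds\Big)^{1/2}\le\sqrt P\,m(u)+\bar\Omega.\tag{8}$$

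Here $\bar\Omega^2=\int\Omega(s)^2ds$ does not depend on $u$ or the $\psi_p$, and $E\bar\Omega^2\le5\|A\|_2^2$.

Set $\tilde Y=Y(Y^*Y)^{1/2}$, so that $(\tilde Y\tilde Y^*)^{1/2}=YY^*$. By (F.2), the increments of $\langle\Gamma,YY^*\rangle$ are dominated by those of $\sqrt2\langle\Gamma',\tilde Y\rangle$. For $x>0$, (8) yields

$$\sqrt2\langle\Gamma',\tilde Y\rangle\le\sqrt2\|\Gamma'^*Y\|_2\|Y\|_2\le(\sqrt{2P}+x)m(u)^2+\frac{\bar\Omega^2}{2x}.$$

Therefore, by (F.1),

$$\Xi=\sup_{u,\psi}\{\langle\Gamma,YY^*\rangle-(\sqrt{2P}+x)m(u)^2\}\quad\text{satisfies}\quad E\Xi\le\frac{5\|A\|_2^2}{2x}.$$

For any frame, $\sum_km(\phi_k)^2\le\|A\|_2^2$. Apply the definition of $\Xi$ to each $u=\phi_k$, replacing by zero those $\psi_{kp}$ that give negative terms. We obtain

$$\sum_{k,p}\langle\varphi_{kp},A\Gamma A^*\varphi_{kp}\rangle_+\le(\sqrt{2P}+x)\|A\|_2^2+K\Xi.$$

With $x=\sqrt{5K/2}$, the right side has mean at most $(\sqrt{2P}+\sqrt{10K})\|A\|_2^2$. The negative parts obey the same bound by symmetry. Finally, $2(\sqrt{2P}+\sqrt{10K})\le7\sqrt{K+P}$. ∎

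We now prove (3). Since $\|\cdot\|_{K,P}\le\|\cdot\|_1$, truncation reduces the problem to $X=A\eta$, with $\eta$ standard in $\mathbb R^r$.

Let $B:\mathbb R^n\to\mathcal H$ be fixed, and apply Lemma 2 to the map $[xB,A/x]$. Condition on the upper right block $\Gamma_{12}$ of $\Gamma$, use Jensen's inequality, and optimize over $x$. This gives

$$E\|B\Gamma_{12}A^*\|_{K,P}\le14\|A\|_2\|B\|_2\sqrt{K+P}.\tag{9}$$

Let $X_i'$ be independent copies of the $X_i$. The elements $Z_i=(X_i+X_i')/\sqrt2$ and $Z_i'=(X_i-X_i')/\sqrt2$ are again independent copies of $X$, and

$$X_i\otimes X_i-X_i'\otimes X_i'=Z_i\otimes Z_i'+Z_i'\otimes Z_i.$$

By Jensen's inequality,

$$E\|\hat\Sigma-\Sigma\|_{K,P}\le\frac2nE\Big\|\sum_iZ_i\otimes Z_i'\Big\|_{K,P}.$$

Given $B=[Z_1,\dots,Z_n]$, the sum has the form in (9). Since $E\|B\|_2\le\sqrt{nv}$, (3) follows.

For fixed $V\in\mathcal D_{K,P}$, the definition of $\hat V$ gives

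$$R(\hat V)-R(V)\le\operatorname{tr}\{(\Pi_{\hat V}-\Pi_V)(\hat\Sigma-\Sigma)\}.\tag{10}$$

The term involving $\Pi_V$ has mean zero, which proves the excess risk bound. The last claim follows from $E|\operatorname{tr}(\hat\Sigma-\Sigma)|\le v\sqrt{2/n}$. ∎

### B.2 Proof of Theorem 2

Write $N=KP$.

*Upper bounds, complete design.* The bound for $\mathcal E_n^{\rm D}$ is Theorem 1. For the KL estimator, the analogue of (10) bounds the excess risk by $\sqrt{2N}\|\hat\Sigma-\Sigma\|_2$, and $E\|\hat\Sigma-\Sigma\|_2^2\le2v^2/n$. Both risks are also at most one.

*Upper bounds, sparse design.* Index the visit and recording indicators by $j$, and call them $\beta_j$, with means $\pi_j$. A grid point $x$ is observed when the two indicators in a set $\alpha(x)$ equal one. Put

$$w_{xy}=\prod_{j\in\alpha(x)\cup\alpha(y)}\frac{\beta_j}{\pi_j},\qquad Z=(XX^*-\Sigma)\circ w,$$

where $\circ$ is the entrywise product. With bars denoting sample means, $(\hat\Sigma-\Sigma)_{xy}=\bar Z_{xy}/\bar w_{xy}$ whenever $\bar w_{xy}>0$. Each $\bar w_{xy}$ is a rescaled binomial variable with mean one. Hence $E\|\hat\Sigma-\Sigma-\bar Z\|_2=O(1/n)$, uniformly over $v\le1$.

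For a symmetric matrix $D$, conditioning on $w$ gives

$$\operatorname{var}\langle D,Z\rangle=2E\|\Sigma^{1/2}(D\circ w)\Sigma^{1/2}\|_2^2.$$

For a set $J$ of indices, let $\pi_J=\prod_{j\in J}\pi_j$ and $\vartheta_J=\prod_{j\in J}(\beta_j/\pi_j-1)$. The $\vartheta_J$ are orthogonal, with $E\vartheta_J^2\le1/\pi_J$. Let $I_J$ project on the coordinates $x$ with $J\subset\alpha(x)$. Expanding the product and using inclusion-exclusion,

$$D\circ w=\sum_{|J|\le4}\vartheta_J\sum_{J_1\cup J_2=J}(-1)^{|J_1\cap J_2|}I_{J_1}DI_{J_2}.$$

The inner sum has at most 81 terms, and $\pi_J\ge\pi_{J_1}\pi_{J_2}$. By the Cauchy-Schwarz inequality,

$$\operatorname{var}\langle D,Z\rangle\le162\|\tilde\Sigma^{1/2}D\tilde\Sigma^{1/2}\|_2^2,\qquad\tilde\Sigma=\sum_J\frac{I_J\Sigma I_J}{\pi_J}.\tag{11}$$

Moreover, $\operatorname{tr}\tilde\Sigma=v(1+\pi_S^{-1})(1+\pi_T^{-1})\le4/\pi$.

Let $Z_\infty$ be centered Gaussian with the covariance of $Z$. The seminorm $\|\cdot\|_{K,P}$ is a supremum of linear forms $\langle D,\cdot\rangle$ with symmetric $D$. Thus (11), (F.1) and Lemma 2 give $E\|Z_\infty\|_{K,P}\le C\sqrt{K+P}/\pi$. Summing (11) over an orthonormal basis gives $E\|Z_\infty\|_2\le C/\pi$.

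Along any convergent sequence of covariances with $v\le1$, the Lindeberg theorem applies to $\sqrt n\bar Z$, whose second moments are bounded. Expected seminorms therefore converge. By compactness, the two bounds hold for $\sqrt n(\hat\Sigma-\Sigma)$, with doubled constants, uniformly over $v\le1$ for $n\ge n_0$. Now apply (10) and its KL analogue.

*Lower bounds.* Take $\pi=1$ for the complete design. Use $2P$ visits and $K$ values of $t$, replacing grid points by normalized indicators when a domain is an interval. The first $P$ visits and the last $P$ visits each carry $N$ coordinates. For an orthogonal $N\times N$ matrix $U$ and $0<\delta\le1/2$, set

$$H_U=\begin{pmatrix}0&U^*\\U&0\end{pmatrix},\qquad\Sigma_U=\frac{I+\delta H_U}{2N}.$$

The leading eigenspace is $V_U=\{(x,Ux)\}$. Let $U$ be block diagonal, with independent Haar blocks of size $d$, in one of three ways.

- Take $d=P$, with one block for each value of $t$. Then $V_U\in\mathcal D_{K,P}$, using the coordinate frame and the graphs of the blocks as the $W_k$.
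- Take $d=K$, with a block $U_p$ linking visits $p$ and $P+p$. Again $V_U\in\mathcal D_{K,P}$. Use the coordinate frame at visit $p$, its image under $U_p$ at visit $P+p$, and let every $W_k$ be spanned by the indicators of these pairs of visits.
- Take $d=N$, for the KL bound.

Let $\Pi$ be the compression of an estimated projection to these $2N$ coordinates. Then $\operatorname{tr}\Pi\le N$, $\|\Pi\|_2^2\le N$, and

$$R(\check V)-R(V_U)\ge\frac{\delta}{2N}\{N-\operatorname{tr}(\Pi H_U)\}.\tag{12}$$

Given a subject's observed coordinates $O$, the Kullback-Leibler divergence from the law with $\delta=0$ is at most $\delta^2\|(H_U)_{OO}\|_2^2/2$. This uses $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Since $H_U$ links only different visits, $E\|(H_U)_{OO}\|_2^2=2N\pi^2$. The mutual information between $U$ and the data is thus at most $\mathcal I=nN\pi^2\delta^2$.

The orthogonal polar factor $U_0$ of a standard $d\times d$ matrix $\Gamma$ is Haar distributed, and $E(\Gamma|U_0)=d^{-1}E\|\Gamma\|_1\,U_0$. Here $E\|\Gamma\|_1\ge(E\|\Gamma\|_2)^2/E\|\Gamma\|_\infty\ge cd^{3/2}$. Jensen's inequality therefore gives, for fixed $\Pi$,

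$$\log E\exp\{x\operatorname{tr}(\Pi H_U)\}\le Cx^2N/d.$$

For estimated $\Pi$, the entropy variational inequality yields $xE\operatorname{tr}(\Pi H_U)\le\mathcal I+Cx^2N/d$. Optimizing over $x$,

$$E\operatorname{tr}(\Pi H_U)\le CN\delta\pi\sqrt{n/d}.$$

Choose $\delta=c\min\{1,\sqrt{d/(n\pi^2)}\}$ with $c$ small. The mean of (12) is then at least $\delta/4$. Take $d=\max(K,P)$ and $d=N$, respectively. ∎

### B.3 Proof of Theorem 3

Take $\epsilon\le1/8$. It suffices to prove (5) with $1+O(\epsilon)$ in place of $1+\epsilon$, where $O(\cdot)$ hides universal constants.

The next lemma is a form of projection-cost preservation. Its proof follows Cohen et al. (2015) and Musco and Musco (2020).

**Lemma 3.** *Let $\xi$ be centered Gaussian with covariance $M$, and let $r(W),r_n(W)$ be its population and sample reconstruction errors. If $n\ge16Q/\epsilon^2$, there is a random variable $\Theta$ such that*

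$$(1-2\epsilon)r(W)\le r_n(W)+\Theta\quad\text{whenever }\dim W\le Q,\qquad E\Theta\le\epsilon T_Q(M)+e^{-\epsilon^2n/32}\operatorname{tr}M.$$

*In particular, empirical PCA satisfies $(1-2\epsilon)Er(\hat W)\le(1+\epsilon)T_Q(M)+e^{-\epsilon^2n/32}\operatorname{tr}M$.*

*Proof.* By truncation, assume finite rank. Split the KL expansion after $Q$ terms, as $\xi=A_0\eta_0+A_1\eta_1$. Let $D_{ij}$ be the blocks of the sample covariance of $(\eta_0,\eta_1)$ minus the identity. With $\Pi=I-\Pi_W$,

$$r_n(W)-r(W)=\operatorname{tr}(\Pi A_0D_{00}A_0^*)+2\operatorname{tr}(\Pi A_1D_{10}A_0^*)+\operatorname{tr}(\Pi A_1D_{11}A_1^*).$$

By (F.3), $D_{00}\succeq-\epsilon I$ except with probability $e^{-\epsilon^2n/32}$. The first term is at least $-\epsilon r(W)$ on that event, and is always at least $-\operatorname{tr}M$.

The second term is at least $-\epsilon r(W)-\|A_1D_{10}\|_2^2/\epsilon$, and $E\|A_1D_{10}\|_2^2=QT_Q(M)/n$.

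The third is at least $-|\operatorname{tr}(A_1D_{11}A_1^*)|-\sqrt Q\|A_1D_{11}A_1^*\|_2$. This bound has mean absolute value at most $(1+\sqrt Q)T_Q(M)\sqrt{2/n}$.

Adding the bounds proves the first claim. For the second, use $Er_n(\hat W)\le T_Q(M)$. ∎

For a measurable field $u(s)\in\mathbb H$, write $M_u$ and $\hat M_u$ for the population and sample covariances of $\langle X(s),u(s)\rangle$. Fix an integer $L\ge3$ with $(4eL)^{1/(L-1)}\le e^\epsilon$, and put $Q=LP$.

**Lemma 4.** *Let $u_1,\dots,u_J$ be nonrandom measurable fields with $\|u_j(s)\|\le1$. Suppose $Q\le\epsilon n/8$ and put $q=\lfloor\epsilon n/16\rfloor$. There is $\Upsilon\ge0$, with $E\Upsilon\le2Je^{-\epsilon q/2}\int\lambda_1(s)ds$, such that*

$$T_Q(M_u)\le e^{3\epsilon}T_P(\hat M_u)+2\Upsilon$$

*simultaneously for all measurable $u$ with $u(s)\in\{u_1(s),\dots,u_J(s)\}$.*

*Proof.* For a covariance $M$ with eigenvalues $\mu_i$, the Cauchy-Binet formula gives

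$$I_j(M):=j!\sum_{i_1<\dots<i_j}\mu_{i_1}\cdots\mu_{i_j}=\int_{\mathcal S^j}\det[M(s_i,s_l)]_{i,l\le j}\,ds_1\cdots ds_j.$$

We have

$$T_j(M)I_j(M)\le I_{j+1}(M)\le\frac{j+1}{j+1-P}\,T_P(M)I_j(M),\tag{13}$$

where the second inequality requires $j\ge P$. The first holds because the eigenvalues outside any $j$ indices sum to at least $T_j(M)$. The second holds because any $j+1$ indices include at least $j+1-P$ that exceed $P$.

Fix $j\le Q$ times $s_i$ and one of the $J$ vectors at each. Let $d$ and $\hat d$ be the population and sample covariance determinants of the corresponding scores. Hadamard's inequality gives $d\le\prod_i\lambda_1(s_i)$. For $n-Q\le m\le n$,

$$E(\chi_m^2/n)^{-q}=\prod_{l=1}^q\frac n{m-2l}\le e^{\epsilon q/2},\qquad E(\chi_m^2/n)^{q+1}=\prod_{l=0}^q\frac{m+2l}n\le e^{\epsilon q/2}.$$

By (F.4) and Markov's inequality, both $E(d-e^{\epsilon j}\hat d)_+$ and $E(\hat d-e^{\epsilon j}d)_+$ are at most $de^{-\epsilon qj/2}$.

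Summing over all choices of the vectors, define

$$\Upsilon_1^Q=\int_{\mathcal S^Q}\sum(d-e^{\epsilon Q}\hat d)_+,\qquad\Upsilon_2^P=\int_{\mathcal S^P}\sum(\hat d-e^{\epsilon P}d)_+.$$

By Jensen's inequality, $\Upsilon=\Upsilon_1+\Upsilon_2$ has the stated mean bound. For every admissible $u$,

$$I_Q(M_u)\le e^{\epsilon Q}I_Q(\hat M_u)+\Upsilon^Q,\qquad I_P(\hat M_u)\le e^{\epsilon P}I_P(M_u)+\Upsilon^P.\tag{14}$$

Put $x=T_Q(M_u)$, and suppose $x>2\Upsilon$, since otherwise there is nothing to prove. By (13), $I_j(M_u)\ge x^j$ for $j\le Q$. Each remainder in (14) can therefore be absorbed at the cost of a factor two. Iterating (13) from $P$ to $Q$ gives

$$x^{Q-P}I_P(M_u)\le I_Q(M_u)\le4e^{\epsilon(Q+P)}\binom QP\,T_P(\hat M_u)^{Q-P}I_P(M_u).$$

Since $4\binom QP\le(4eL)^P$ and $Q+P\le2(Q-P)$, it follows that $x\le e^{3\epsilon}T_P(\hat M_u)$. ∎

*Discretizing the frame.* Fix $c=\epsilon^2/128$ for the rest of this proof. Put $K'=K+\lceil K/\epsilon^2\rceil$, $\tau(s)=T_K(G(s))$, and

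$$\rho(s)^2=\max\Big[\max_{l\le K}\{e^{-cn}\lambda_1(s)\cdots\lambda_l(s)\}^{1/l},\ \epsilon^2\tau(s)/K\Big].$$

Then $K\int\rho^2\le\Delta_n+\epsilon^2\tau$. Times with $\rho(s)=0$ have $G(s)=0$ and can be ignored.

Fix $s$. A unit vector $u$ has weighted coordinates $x_l=\lambda_l^{1/2}\langle u,e_l\rangle$. Round the first $K'$ toward zero to multiples of $\rho/\sqrt{K'}$, and set the others to zero. This defines a vector $u'$ with $\|u'\|\le1$.

The cubes of side $\rho/\sqrt{K'}$ centered at the possible rounded points are disjoint. They lie in the ellipsoid with semiaxes $\frac32\max(\lambda_l^{1/2},\rho)$. The unit ball of $\mathbb R^{K'}$ has volume at most $(18/K')^{K'/2}$. Comparing volumes, the number of possible $u'$ is at most

$$7^{K'}\prod_{l\le K'}\max(1,\lambda_l^{1/2}/\rho)\le7^{K'}e^{cn/2}e^{\tau(s)/(2\rho^2)}\le e^{3K'+cn/2}.$$

These vectors can be listed measurably in $s$. For $n\ge C(K+P)$ we have $3K'\le cn/2$ and $\epsilon q/2\ge2cn$. Lemma 4 thus applies to all rounded fields, with

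$$E\Upsilon\le2e^{-cn}\int\lambda_1(s)ds\le2\Delta_n/K.$$

Next we bound the rounding error. Write $X(s)=\sum_l\lambda_l^{1/2}\eta_le_l$, and let $Z(s)$ have coordinates $\rho\eta_l$ for $l\le K'$ and $\lambda_l^{1/2}\eta_l$ for $l>K'$. Then $\langle X(s),u-u'\rangle=\langle Z(s),y\rangle$ for some $y$ with $\|y\|^2\le2$.

Because $\lambda_{K'+1}\le\epsilon^2\tau(s)/K\le\rho^2$, the covariance of $Z(s)$ has norm at most $\rho^2$ and trace at most $2K'\rho^2$. The rounding error therefore has variance at most $2\rho^2$. By Lemma 1 and $n\ge K'$,

$$E\sup_u\frac1n\sum_i\langle X_i(s),u-u'\rangle^2\le44\rho(s)^2.$$

The quantity $T_j(M_u)^{1/2}$ is a distance to the processes of rank at most $j$. It is therefore 1-Lipschitz in root mean square, and so is its sample version. Apply this before and after Lemma 4, using $(x+y)^2\le(1+\epsilon)x^2+2y^2/\epsilon$. For any frame chosen from the data,

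$$E\sum_kT_Q(M_k)\le(1+O(\epsilon))E\sum_kT_P(\hat M_k)+O(\epsilon\tau+\Delta_n/\epsilon).\tag{15}$$

*Conclusion.* Let $\hat\phi$ be the frame of $\hat V$. Apply Lemma 3 to $X(s)$ at each $s$, with dimension $K$. Apply it also to each score process in the second sample, conditionally on the first. By (2) and $\sum_k\operatorname{tr}M_k\le v$,

$$ER(\tilde V)\le(1+O(\epsilon))E\Big\{F_n(\hat\phi)+\sum_kT_Q(M_k)\Big\}+O(\epsilon\tau+ve^{-\epsilon^2n/32}).\tag{16}$$

Since $v\le K\int\lambda_1+\tau$, the exponential term is at most $\Delta_n+\epsilon\tau$. Also,

$$F_n(\hat\phi)+\sum_kT_P(\hat M_k)\le R_n(\hat V),\qquad ER_n(\hat V)\le R_{K,P}.$$

Combining these with (15), (16) and $\tau\le R_{K,P}$ proves (5).

Finally, $(\lambda_1\cdots\lambda_l)^{1/l}\le\operatorname{tr}G(s)/l$, and $l^{-1}e^{-cn/l}$ increases for $l\le cn$. Hence $\Delta_n\le ve^{-cn/K}$. ∎

### B.4 Proof of Theorem 4

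*Upper bounds.* Apply Lemma 3 to $X$, with $\epsilon=1/8$ and $Q=\min(N,\lfloor n/1024\rfloor)$. This bounds the empirical KL risk by $C(N^{-\kappa}+n^{-\kappa})$ on both classes. Bounded $n$ is covered by $R\le1$.

For (6), put $\delta=C_0(N^{-\kappa}+n^{-\min(a,b)})$. If $\delta\ge1$, use the zero space. Otherwise take $K=\lceil\delta^{-1/a}\rceil$ and $P=\lceil\delta^{-1/b}\rceil$. For $C_0$ large, $LKP\le N$, and Theorem 3 with $\epsilon=1/2$ applies to the two halves of the sample. As $R_{K,P}\le2\delta$, it remains to bound $\Delta_n$.

On $\mathcal P(a,b)$ we have $\int T_l(G(s))ds\le l^{-a}$, and so $\int\lambda_l\le Cl^{-a-1}$. Hölder's inequality gives $\int(\lambda_1\cdots\lambda_l)^{1/l}\le Cl^{-a-1}$. These geometric means decrease in $l$. Grouping $l$ dyadically,

$$\Delta_n\le CK\sum_{j\ge0}e^{-cn2^{-j-1}}2^{-j(a+1)}\le CKn^{-a-1}\le Cn^{-a}.$$

*Lower bound in $N$.* Let $\delta=(8N)^{-\kappa}$, $K_0=\lfloor\delta^{-1/a}\rfloor$ and $P_0=\lfloor\delta^{-1/b}\rfloor$. Let $X$ be isotropic, with total variance $\delta$, on a $K_0\times P_0$ tensor product space. This law belongs to both classes, and $K_0P_0\ge2N$. Every space of dimension at most $N$ thus has error at least $\delta/2$.

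The empirical KL space has dimension at most $\min(N,n)$. The same construction with $\min(N,n)$ gives its lower bound over $\mathcal P(a,b)$.

*Lower bound in $n$.* Choose a uniformly random $2n$-dimensional subspace $V_0$ of a fixed $J$-dimensional space. Given $V_0$, let $X$ be isotropic on $V_0$ with total variance $\delta$.

By rotational invariance, given the data, the orthogonal complement of their span within $V_0$ is a uniform $n$-dimensional subspace of a space of dimension $J-n$. Hence every estimator of dimension at most $N$ has average risk at least

$$\frac\delta2\Big(1-\frac N{J-n}\Big),$$

which is at least $\delta/4$ for large $J$.

If the fixed space has the form $\{\psi(s)f(t)\}$ with $\psi$ fixed, and $\delta=(2n)^{-a}$, all these laws belong to $\mathcal P(a,b)$. So do the laws with $f$ fixed and $\delta=(2n)^{-b}$. With $\delta=(2n)^{-\kappa}$ they belong to $\mathcal Q(\kappa)$. ∎

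### B.5 Proof of Theorem 5

Let $n$ be large, and let $\hat\phi$ be the stepwise frame. Inequality (16), with $\epsilon=1/8$, uses only Lemma 3 and holds for this frame too. Also $EF_n(\hat\phi)\le\tau\le CK^{-a}$. It therefore suffices to show that $E\sum_{k\le K}T_Q(M_k)\le CK^{-a}$.

Put $w=\lfloor Q/(6K)\rfloor$, so that $w\asymp n/K$ and $w\le K$. With $c_{kl}(s)=\langle\hat\phi_k(s),e_l(s)\rangle$, the score process of a new subject is $\sum_lc_{kl}\xi_l^0$.

Partition $\{1,\dots,K\}$ into consecutive blocks of length $w$, the last possibly shorter. Enlarge each block by $w$ indices on either side. For $k$ in a block, retain only those $l$ in the enlarged block, and only the first $2K$ KL terms of each $\xi_l^0$. The resulting process has rank at most $6wK\le Q$.

Each index lies in at most three enlarged blocks, the matrix $(c_{kl})$ is a contraction, and the $\xi_l^0(s)$ are uncorrelated for fixed $s$. Therefore

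$$\sum_{k\le K}T_Q(M_k)\le6\sum_{l\le2K}T_{2K}(M_l^0)+2\int\Lambda(s)ds,\qquad\Lambda=\sum_{k\le K}\sum_{|l-k|>w}\lambda_lc_{kl}^2.\tag{17}$$

The first term is $O(K^{-a})$ by (B.2).

Fix $s$ and put $D=\hat G-G$. Condition (B.1) gives $\lambda_k\asymp k^{-a-1}$. Apply (F.5) to $(G+\lambda_KI)^{-1/2}X(s)$. With probability at least $1-e^{-K}$,

$$\pm D\preceq\delta(G+\lambda_KI),\qquad\delta=C\sqrt{K/n}.\tag{18}$$

On this event, $|\hat\lambda_k-\lambda_k|\le2\delta\lambda_k$ for $k\le K$. Since $\theta<3/5$, we have $\delta=o(w/K)$. Thus (B.1) gives

$$|\hat\lambda_k-\lambda_l|\ge c\min(1,w/k)\max(\lambda_k,\lambda_l)\qquad(k\le K,\ |l-k|>w).\tag{19}$$

Consider a dyadic group $h\le k<2h$, $k\le K$, and put $H=G+\lambda_hI$. By (18), $H\preceq2(\hat G+\lambda_hI)$. Every unit vector $u$ in the span of these $\hat\phi_k$ then has $\langle u,Hu\rangle\le6\lambda_h$. Since $(\hat\lambda_k-\lambda_l)c_{kl}=\langle\hat\phi_k,De_l\rangle$, summing over the group gives

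$$\sum_k(\hat\lambda_k-\lambda_l)^2c_{kl}^2\le6\lambda_h\|H^{-1/2}De_l\|^2.$$

Moreover,

$$E\|H^{-1/2}De_l\|^2\le\frac{2\lambda_l}n\sum_j\frac{\lambda_j}{\lambda_j+\lambda_h}\le\frac{Ch\lambda_l}n.$$

By (19), the expected contribution of this group to $\Lambda$ on the event (18) is at most

$$\frac{Ch\lambda_h}{n}\max(1,h^2/w^2)\sum_l\frac{\lambda_l^2}{\max(\lambda_h,\lambda_l)^2}.$$

For $h\ge w/2$, this is at most $Ch^{3-a}/(nw^2)$. For $h<w/2$, only $l>w$ occurs, and it is at most $Cw^{1-a}/n$. Outside the event, $\Lambda\le\operatorname{tr}G\le C$. Summing over the groups, uniformly in $s$,

$$E\Lambda(s)\le CK^{-a}\Big(\frac{K^5}{n^3}+\frac{K^{2a-1}}{n^a}\Big)\log n+Ce^{-K}=o(K^{-a}).$$

Insert this in (17). ∎

### B.6 Proof of Proposition 1

In this proof $\pi$ has its usual meaning. Let $\psi(s)\in\mathbb R^P$ have coordinates $\sqrt{2/P}\cos(2\pi4^js)$ and $\sqrt{2/P}\sin(2\pi4^js)$, for $1\le j\le P/2$. Put $r(s,s')=\langle\psi(s),\psi(s')\rangle$. Four signed powers of 4 sum to zero only by cancelling in pairs. Hence

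$$r(s,s)=1,\qquad\iint r^2=1/P,\qquad\iint r^4\le3/P^2.$$

Start with $X(s)=K^{-1/2}\sum_{k\le K}\langle\zeta_k,\psi(s)\rangle e_k$, where the $\zeta_k$ are independent standard vectors and the $e_k$ are smooth and orthonormal. Then $v=1$, and $M_k$ has kernel $K^{-1}r(s,s')\langle\hat\phi_k(s),\hat\phi_k(s')\rangle$.

The $n\times K$ data matrices at $s$ and $s'$ consist of independent Gaussian pairs with correlation $r(s,s')$. The projector $\hat\phi_k\otimes\hat\phi_k$ is an even function of the data matrix. It has Hilbert-Schmidt norm one and, by rotational invariance, mean $I/K$. Its Hermite expansion therefore has only even degrees, which gives

$$E\langle\hat\phi_k(s),\hat\phi_k(s')\rangle^2\le1/K+r(s,s')^2.$$

It follows that

$$E\|M_k\|_2^2\le\frac1{K^2}\Big(\frac1{KP}+\frac3{P^2}\Big).$$

Now replace the $K$ equal variances by distinct values that sum to one. The nonzero sample eigenvalues are almost surely simple. By dominated convergence, a small enough perturbation preserves the last bound with 4 in place of 3. The population double FPCA is then exact.

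Whatever spaces $W_k$ of dimension at most $Q$ are selected, the explained variance is at most $\sqrt Q\sum_k\|M_k\|_2$. Taking expectations proves the claim. ∎
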